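# High-Resolution Image Reconstruction: A Short Convergence Proof for a Fixed-Point Proximity Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, Lu, Shen and Xu reconstruct high-resolution images by a fixed-point proximity algorithm. It minimizes a sum of three convex functions on $\mathbb R^d$, one of which has a $\beta$-Lipschitz gradient. We give a short, self-contained proof of their convergence theorem. Under their step-size condition, and under the known weaker one with $\beta/2$ in place of $2\beta$, a step of the algorithm either brings two points strictly closer in a weighted norm or leaves their difference unchanged. If a fixed point exists, as their theorem presupposes, compactness then gives convergence. The argument needs no conjugate function, duality gap, theory of averaged operators or summation over the iterations.

**Key words.** High-resolution image reconstruction, proximity operator, fixed-point algorithm, Condat–Vũ algorithm, strictly nonexpansive operator.

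## 1. Introduction

High-resolution (HR) image reconstruction recovers a detailed image from several blurred and noisy samples of one scene. For mixed Gaussian and impulse noise, Long, Lu, Shen and Xu [12] proposed the $\mathrm{env}_{\ell^1}$/TV model, an instance of

$$\min_{u\in\mathbb R^d}\ \{h(u)+p_2(Bu)+p_3(u)\}. \tag{1}$$

All three functions are convex, and the fidelity term $h=p_1\circ A$ has a $\beta$-Lipschitz gradient. Their algorithm has a parameter $\lambda>0$ and a positive diagonal preconditioner $S$. Their main result [12, Theorem 5.6] treats the case where $p_3$ is the indicator function of a closed convex set. It states that the iterates converge to a fixed point, whose existence is presupposed, when

$$\|S\|<\frac{\lambda}{\|B\|^2+2\lambda\beta}. \tag{2}$$

The algorithm is a preconditioned form of the method of Condat [6] and Vũ [15], and several convergence proofs are available. The one in [12] uses an implicitly defined operator, a closed graph argument, a factorization by matrix square roots and a telescoping sum. The forward-backward proof [6, 7, 15] is brief once its prerequisites are granted. These are maximal monotonicity of a primal-dual operator, the Baillon–Haddad theorem [1], averagedness of a composition and the Krasnosel'skiĭ–Mann theorem.

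The most direct proofs we know are those of Chambolle and Pock [4], Jiang and Vandenberghe [11] and Valkonen [14]. They pass to a saddle-point problem, compare each iterate with a saddle point, and sum the resulting inequalities to show that the increments vanish. A separate continuity or closedness argument then identifies the cluster points.

Our first contribution is a proof without these stages. We compare two arbitrary points through one step of the algorithm, in its own variables. The resulting inequality gives continuity of the iteration, boundedness of the iterates and identification of their limit. The gradient term is handled by writing one elementary inequality twice and adding. The proof, given in Section 3, uses no result of [12]. It covers every proper lower semicontinuous convex $p_3$, every symmetric positive definite $S$, and condition (2) with $2\beta$ lowered to $\beta/2$.

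Our second contribution is to make the existence hypothesis explicit. It cannot be dropped in general, but it always holds for the box-constrained $\mathrm{env}_{\ell^1}$/TV model.

The gain lies in the steps removed, and we claim neither a new convergence mechanism nor a new step-size range. For scalar $S$ the range is Condat's [6]. The weighted norm goes back to He and Yuan [10] and is also used in [12]. The closest earlier arguments are Valkonen's use of a three-point inequality [14] and Fercoq's two-point estimate for a related algorithm [9, Lemma 2]. The compactness argument is the one for paracontractions, due to Elsner, Koltracht and Neumann [8]. Several of the cited proofs also give rates or apply in Hilbert spaces. Ours, like the theorem of [12], concerns only convergence in finite dimensions.

Section 2 describes the algorithm and Section 3 proves its convergence. Section 4 returns to HR reconstruction, and Section 5 concludes.

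## 2. Fixed-point Proximity Algorithm

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a symmetric positive definite $H$, let $\langle x,y\rangle_H:=\langle x,Hy\rangle$ and $\|x\|_H^2:=\langle x,x\rangle_H$. Let $\Gamma_0(\mathbb R^n)$ be the class of proper lower semicontinuous convex functions on $\mathbb R^n$.

Throughout, $B\in\mathbb R^{d_2\times d}$, $p_2\in\Gamma_0(\mathbb R^{d_2})$ and $p_3\in\Gamma_0(\mathbb R^d)$. The function $h:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\nabla h$ is $\beta$-Lipschitz with $\beta\ge0$. We fix $\lambda>0$ and a symmetric positive definite matrix $S$, and put $Q:=\lambda S^{-1}$.

For $f\in\Gamma_0(\mathbb R^n)$, the *proximity operator* $\mathrm{prox}_{f,H}$ sends $x$ to the unique minimizer of $f+\frac12\|\cdot-x\|_H^2$. We omit $H$ when $H=I$. The optimality condition for this minimization is

$$y=\mathrm{prox}_{f,H}(x)\iff H(x-y)\in\partial f(y). \tag{3}$$

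We also use that $\partial f$ is *monotone*: if $\xi\in\partial f(x)$ and $\eta\in\partial f(y)$, then $\langle\xi-\eta,x-y\rangle\ge0$. This is the sum of the two subgradient inequalities.

**Algorithm 1** ([12]). From any $(v_0,u_0)\in\mathbb R^{d_2}\times\mathbb R^d$, iterate $(v_{k+1},u_{k+1})=F(v_k,u_k)$, where $F(v,u):=(v^+,u^+)$ is given by

$$\begin{aligned}
v^+&:=(I-\mathrm{prox}_{\lambda p_2})(v+Bu),\\
u^+&:=\mathrm{prox}_{p_3,S^{-1}}\Big(u-S\big(\nabla h(u)+\tfrac1\lambda B^T(2v^+-v)\big)\Big).
\end{aligned}$$

Up to a rescaling of $v$, this is the scheme of [12, Theorem 5.6]; see Appendix A. By (3), the two updates are equivalent to

$$v^+\in\lambda\,\partial p_2(v-v^++Bu), \tag{4}$$

$$Q(u-u^+)+B^T(v-2v^+)-\lambda\nabla h(u)\in\lambda\,\partial p_3(u^+). \tag{5}$$

The next proposition relates fixed points to model (1). The convergence of the iterates does not depend on it.

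**Proposition 2.1.** *If $(v,u)$ is a fixed point of $F$, then $u$ solves (1). Conversely, if $u$ solves (1) and $p_2$ is finite everywhere, then $(v,u)$ is a fixed point of $F$ for some $v$.*

*Proof.* By (4) and (5), $(v,u)$ is fixed exactly when $v\in\lambda\partial p_2(Bu)$ and $-B^Tv-\lambda\nabla h(u)\in\lambda\partial p_3(u)$. Such a $v$ exists exactly when

$$0\in\nabla h(u)+B^T\partial p_2(Bu)+\partial p_3(u).$$

Adding subgradient inequalities shows that this set is contained in the subdifferential of the objective at $u$. When $p_2$ is finite, the two sets are equal by the sum and chain rules [13, Theorems 23.8 and 23.9]. Finally, $u$ solves (1) exactly when $0$ lies in that subdifferential. □

## 3. Convergence Analysis

We begin with a general convergence theorem and then check its hypothesis for $F$. Call a map $T:\mathbb R^n\to\mathbb R^n$ *strictly nonexpansive* with respect to $\|\cdot\|_H$ if, for all $X$ and $Y$,

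$$\|TX-TY\|_H<\|X-Y\|_H\qquad\text{or}\qquad TX-TY=X-Y.$$

This is a qualitative form of the strong nonexpansiveness of Bruck and Reich [2]. The following theorem is known (see [8]), and we include its proof.

**Theorem 3.1.** *If $T$ is strictly nonexpansive and has a fixed point, then every sequence $X_{k+1}=TX_k$ converges to a fixed point of $T$.*

*Proof.* The map $T$ does not increase distances, so it is continuous. Let $TZ=Z$. The numbers $\|X_k-Z\|_H$ are nonincreasing and tend to some $\ell$, so $\{X_k\}$ is bounded and has a cluster point $X$. By continuity $TX$ is also a cluster point, and hence

$$\|TX-TZ\|_H=\ell=\|X-Z\|_H.$$

Strict nonexpansiveness gives $TX-Z=X-Z$, so $X$ is fixed. Therefore $\|X_k-X\|_H$ is nonincreasing. It tends to $0$ along a subsequence, so $X_k\to X$. □

The smooth term enters only through the next lemma.

**Lemma 3.2.** *For all $x,y,t\in\mathbb R^d$,*

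$$\langle\nabla h(x)-\nabla h(y),\,t\rangle\ge-\tfrac\beta4\|x-y-t\|^2 .$$

*Proof.* For every $e\in\mathbb R^d$,

$$h(y)+\langle\nabla h(y),x-y+e\rangle\ \le\ h(x+e)\ \le\ h(x)+\langle\nabla h(x),e\rangle+\tfrac\beta2\|e\|^2 .$$

The left inequality is convexity. The right one follows by integrating $\langle\nabla h(x+se)-\nabla h(x),e\rangle\le\beta s\|e\|^2$ over $s\in[0,1]$. Write the same inequality with $(y,x,-e)$ in place of $(x,y,e)$ and add. The values of $h$ cancel, leaving

$$\langle\nabla h(x)-\nabla h(y),\,x-y+2e\rangle\ge-\beta\|e\|^2 .$$

Choose $e$ so that $x-y+2e=t$. □

This is the three-point inequality used in [14], which is usually deduced from cocoercivity; see [5, Section 7.1]. The two-sided bound above comes from the textbook proof of cocoercivity [3, Lemma 3.5]. Leaving $e$ free avoids both the optimization over $e$ in that proof and the later use of Young's inequality.

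Our step-size condition is

$$K:=Q-B^TB-\tfrac{\lambda\beta}{2}I\quad\text{is positive definite.} \tag{6}$$

Since $\langle b,Qb\rangle\ge\lambda\|b\|^2/\|S\|$, condition (6) holds whenever $\|S\|\big(\|B\|^2+\frac{\lambda\beta}2\big)<\lambda$. In particular, (2) implies (6). Let

$$M:=\begin{bmatrix}I&B\\B^T&Q\end{bmatrix}.$$

Under (6), completing the square gives, for every $D=(a,b)\ne0$,

$$\langle D,MD\rangle-\tfrac{\lambda\beta}2\|b\|^2=\|a+Bb\|^2+\langle b,Kb\rangle>0. \tag{7}$$

In particular, $\|\cdot\|_M$ is a norm.

**Lemma 3.3.** *If (6) holds, then $F$ is strictly nonexpansive with respect to $\|\cdot\|_M$.*

*Proof.* Take two points $X=(v,u)$ and $Y=(\tilde v,\tilde u)$. Denote their differences before and after one step by

$$D=(a,b):=X-Y,\qquad D^+=(a^+,b^+):=FX-FY.$$

Write (4) and (5) at both points. Monotonicity of $\partial p_2$ and $\partial p_3$ gives

$$\begin{aligned}
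\langle a^+,\ a-a^++Bb\rangle&\ge0,\\
\langle b^+,\ Q(b-b^+)+B^T(a-2a^+)\rangle&\ge\lambda\langle\nabla h(u)-\nabla h(\tilde u),\,b^+\rangle .
\end{aligned}$$

Add these, moving one copy of $-\langle b^+,B^Ta^+\rangle=-\langle a^+,Bb^+\rangle$ from the second line to the first. The left side becomes

$$\langle a^+,\ a-a^++B(b-b^+)\rangle+\langle b^+,\ B^T(a-a^+)+Q(b-b^+)\rangle=\langle D^+,D-D^+\rangle_M .$$

Since $u-\tilde u=b$, Lemma 3.2 bounds the right side below by $-\frac{\lambda\beta}4\|b-b^+\|^2$. Consequently,

$$\begin{aligned}
\|D\|_M^2-\|D^+\|_M^2&=\|D-D^+\|_M^2+2\langle D^+,D-D^+\rangle_M\\
&\ge\|D-D^+\|_M^2-\tfrac{\lambda\beta}2\|b-b^+\|^2 .
\end{aligned}$$

By (7), the last expression is positive unless $D^+=D$. □

We can now state the main theorem, which contains [12, Theorem 5.6].

**Theorem 3.4.** *Let $h,p_2,p_3,B,\lambda,S$ be as in Section 2. Suppose that (6) holds, as it does under (2), and that $F$ has a fixed point. Then, for every initial point, the sequence $\{(v_k,u_k)\}$ of Algorithm 1 converges to a fixed point $(\bar v,\bar u)$ of $F$, and $\bar u$ solves (1).*

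*Proof.* Lemma 3.3 and Theorem 3.1 give the convergence. Proposition 2.1 shows that $\bar u$ solves (1). □

The existence hypothesis costs no strength. The statement in [12] speaks of "the fixed-point", and its proof selects one in Lemma 5.5. The hypothesis is also necessary, since $F$ is continuous and so the limit of any convergent orbit is fixed.

Three examples with $d=d_2=1$, $B=0$ and $p_2=p_3=0$ show the limits of the theorem.

- If $h(u)=u$, then $u_{k+1}=u_k-S$. Thus (2) alone does not provide a fixed point.
- If $h=0$, then every $(0,u)$ is fixed. Thus the limit may depend on the initial point.
- If $h(u)=\frac\beta2u^2$ with $\beta>0$ and $S=2/\beta$, then $K=0$ and $u_{k+1}=-u_k$. Thus the constant $\frac12$ in (6) cannot be lowered in general.

## 4. High Resolution Image Reconstruction

Let $A$ be the degradation matrix, $c$ the observed data and $\tau,\mu>0$. The $\mathrm{env}_{\ell^1}$/TV model of [12] is (1) with

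$$h(u):=\sum_i\psi_\tau\big((Au-c)_i\big),\qquad p_2:=\mu\|\cdot\|_1,\qquad p_3:=\iota_\Omega .$$

Here $\iota_\Omega$ is the indicator function of $\Omega:=[0,255]^d$. The function $\psi_\tau(x)$ equals $x^2/(2\tau)$ for $|x|\le\tau$ and $|x|-\tau/2$ otherwise. The matrix $B$ stacks the vertical and horizontal first differences, with Neumann boundary conditions.

**Theorem 4.1.** *For this model, let $\lambda>0$ and let $S$ be symmetric positive definite with*

$$\|S\|<\frac{\lambda\tau}{8\tau+\frac\lambda2\|A\|^2}.$$

*Then, for every initial point, the sequence $\{u_k\}$ of Algorithm 1 converges to a minimizer of the model.*

*Proof.* The derivative $\psi_\tau'(x)=\max\{-1,\min\{1,x/\tau\}\}$ is nondecreasing and $1/\tau$-Lipschitz. Hence $h$ is convex and we may take $\beta=\|A\|^2/\tau$. Each of the two difference matrices has norm at most $2$, so $\|B\|^2\le8$ and (6) holds.

The objective is continuous on the compact set $\Omega$, so it has a minimizer. Since $p_2$ is finite, Proposition 2.1 provides a fixed point, and Theorem 3.4 applies. □

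For an $L\times L$ sensor array, the estimate $\|A\|\le1+4/L$ used in [12] shows that this range contains the range of [12, Theorem 6.2]. The limit is a minimizer of the model and need not equal the true scene.

## 5. Conclusion

Under condition (6), the fixed-point proximity operator is strictly nonexpansive. This follows from two monotonicity inequalities, one estimate for the gradient and a completed square. In finite dimensions that property alone gives convergence whenever a fixed point exists. The result covers the convergence theorem of [12] in full, and the fixed point always exists for the box-constrained $\mathrm{env}_{\ell^1}$/TV model.

## Appendix A. The Iteration in Conjugate Variables

Theorem 5.6 of [12] is phrased for the operator $\mathrm{NL}_M$ of scheme (25) there, which acts on pairs $(w,u)$. In that paper $\nabla p_1(Au)$ denotes $\nabla h(u)$. Multiplying out the block matrices of the scheme gives

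$$w^+=\mathrm{prox}_{p_2^*,\lambda I}\big(w+\tfrac1\lambda Bu\big),\qquad
u^+=\mathrm{prox}_{p_3,S^{-1}}\big(u-S\nabla h(u)-SB^T(2w^+-w)\big),$$

where $p_2^*$ is the conjugate of $p_2$. By (3), the first equation says that $\lambda(w-w^+)+Bu\in\partial p_2^*(w^+)$. Now $y\in\partial p_2^*(w^+)$ if and only if $w^+\in\partial p_2(y)$ [13, Theorem 23.5]. With $v=\lambda w$, the two equations are therefore (4) and (5). Thus $\mathrm{NL}_M$ and $F$ have the same orbits and fixed points up to this rescaling.
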